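# Nonlinear Filtering With Data Missing Not at Random: Ignorability and Error Analyses for Observable Systems With Small Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Nonlinear filters for missing data are usually derived under the missing at random (MAR) assumption, and their accuracy is assessed by simulation. We remove that assumption and determine the accuracy analytically for time-varying Lipschitz systems that have additive sub-Gaussian noise of size $\varepsilon$ and are observable from complete data. The probability of each missing data pattern may depend on the state and on the missing values, provided that it is Lipschitz and bounded away from zero. The loss is the squared error capped at one. We first prove that the filter which ignores the mechanism has a cumulative error within a constant factor of the best estimator that knows it, uniformly in the horizon and in $\varepsilon$. We then give a formula for this error, exact up to a factor $\varepsilon^{o(1)}$ and an initial transient, when the dynamics are smooth and any positive fraction of a long block of observations determines the state. For volume-preserving diffeomorphisms of the torus, the formula yields the best power of $\varepsilon$ that bounds the long-run error, at every missing rate. In a solved example, this power depends on the mechanism only through the missing probability at four points.**

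***Index Terms*—Nonlinear filtering, missing data, missing not at random, intermittent observations, observability, generalized Lyapunov exponent.**

## I. Introduction

A NONLINEAR filter estimates the state of a dynamical system from noisy sensor reports. In practice some reports never arrive, and whether they arrive often depends on the state itself, as when a weak echo goes undetected. Two questions follow. How much is lost by not knowing why the data are missing? How large is the error that the missing data cause?

Both questions are raised by the work of Zhang, Khwaja, Luo, Housfater and Anpalagan [1] on the multiple imputations particle filter (MIPF) for time-varying nonlinear systems. They point out that the missing data mechanism is seldom known, and they therefore assume that the data are missing at random (MAR) [2]. They study the convergence of the MIPF to the resulting posterior. The growth of the error with the missing rate is examined by simulation.

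One approach to the first question is to learn the mechanism. This requires identifiability assumptions [3], since a model with data missing not at random can be matched by a MAR model with the same fit [4]. Another approach is to treat the omitted mechanism as a model error and use robustness bounds for filters, such as those of [5]. The time-uniform bounds there rest on mixing constants, which degenerate as the noise becomes small.

The second question is well understood for linear systems with independent losses. Sinopoli *et al.* [6] showed that the Kalman filter has a critical missing rate. Mo and Sinopoli [7] computed it for a broad class of systems, and Park and Sahai [8] characterized it through eigenvalue cycles. For nonlinear systems, [9] and [10] give sufficient conditions for the stability of extended and unscented Kalman filters. Diwadkar and Vaidya [11] give a necessary condition, in terms of Lyapunov exponents, for the stability of a class of observers. These nonlinear results do not provide matching bounds on the optimal error.

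In this paper, we answer both questions for Lipschitz systems with additive sub-Gaussian noise of size $\varepsilon$, under squared error capped at one. The mechanism may depend on the state, on the missing values and on the previous pattern. Its probabilities must be Lipschitz and bounded away from zero.

1. If the system is observable from complete data, then wrongly assuming MAR costs at most a constant factor in cumulative error. The constant is independent of the horizon, the initial law and $\varepsilon$ (Theorem 1). No mixing or filter stability is assumed.
2. If, in addition, the dynamics are smooth and any positive fraction of a long block of reports determines the state, then the cumulative error obeys a two-sided formula (Theorem 2). It is a sum, over all possible gaps, of the probability of the gap times the capped square of the linearized error growth across it.
3. For such systems with time-invariant volume-preserving dynamics on a torus, the error exponent is $\min(2,\kappa)$, where $\kappa$ is the root of an explicit convex function (Theorem 3). An example shows that neither the typical nor the largest Lyapunov exponent gives the correct critical rate.

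The first proof combines the relative entropy method for filters [12] with the idea of passing from predictions to states by observability [13]. The new step is a MAR surrogate whose entropy cost is bounded by the error of the competing estimator. The second proof approximates long compositions of smooth maps by polynomials, an idea from Yomdin's work on volume growth [14], and uses an elementary weak form of polynomial anti-concentration (compare [15]).

The results concern exact filters, not their implementations with finitely many particles. The constants are not optimized, so the bounds are informative when $\varepsilon$ is small.

Section II sets up the model, and Section III introduces the filters and the observability conditions. Section IV bounds the cost of ignoring the mechanism. Section V derives the error formula, Section VI evaluates it, and Section VII concludes.

### Notation

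| Symbol | Meaning |
|---|---|
| $X_t$, $U_{t,k}$ | state, and value measured by sensor $k$, at time $t$ |
| $R_t$ | vector indicating which of the $K$ sensors report |
| $\mathcal Y_t$ | information available at time $t$ |
| $F_{t,n}$ | $n$-step noise-free map $F_{t+n}\circ\cdots\circ F_{t+1}$ |
| $\rho$ | distance capped at one |
| $q_t(x)$ | probability that a gap continues at state $x$ |
| $\nu_t$ | filter computed under the MAR assumption |
| $\hat e_t$, $e_t^*$ | error of $\nu_t$, and optimal error |

## II. Problem Formulation

The state space $\mathbb X$ is $\mathbb R^d$ or the torus $\mathbb T^d=\mathbb R^d/(2\pi\mathbb Z)^d$. We write $\operatorname{dist}$ for its usual distance and put $\rho=\min(1,\operatorname{dist})$. For $0<\varepsilon\le1$ and $t\ge1$, the state and the $K$ sensors, which may be vector-valued, satisfy

$$X_t=F_t(X_{t-1})+\varepsilon W_t,\qquad U_{t,k}=h_k(X_t)+\varepsilon V_{t,k}. \tag{1}$$

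The symbols $U_t$, $V_t$ and $h$ collect all sensors.

**(A1)** The maps $F_t$ and $h$ are Lipschitz with a constant $L\ge1$. The variables $X_0,W_1,V_1,W_2,V_2,\dots$ are independent. The $W_t$ have a common density, the $V_t$ have a common law, and $\mathbb E\,e^{c(|W_1|^2+|V_1|^2)}<\infty$ for some $c>0$. Almost surely, all $X_t$ lie in a fixed Borel set $\mathcal D\subseteq\mathbb X$.

One may always take $\mathcal D=\mathbb X$. For bounded noise, $\mathcal D$ may be a trapping region.

Let $R_{t,k}=1$ if $U_{t,k}$ is reported and $R_{t,k}=0$ otherwise, with $R_0$ fixed. The $\sigma$-field $\mathcal Y_t$ is generated by $R_1,\dots,R_t$ and the values reported up to time $t$.

**(A2)** The pattern $R_t\in\{0,1\}^K$ is drawn, with fresh randomness, from a distribution $p_t(\cdot\mid R_{t-1},X_t,U_t)$. For some $\alpha>0$ and all arguments, $p_t\ge\alpha$ and

$$|p_t(r\mid r',x,u)-p_t(r\mid r',x',u')|\le L\big(\operatorname{dist}(x,x')+|u-u'|\big). \tag{2}$$

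This allows state-dependent detection, soft censoring of the measured values, and bursts of losses. A *gap* is a run of times at which $R_t=0$. We define

$$q_t(x)=p_t(0\mid 0,x,h(x)),\qquad \alpha\le q_t(x)\le\bar q:=1-\alpha. \tag{3}$$

Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on the dimensions, the noise laws, the constants in the assumptions, and a slack parameter $\delta$ when one is present. They never depend on $\varepsilon$, on time, or on the law of $X_0$.

## III. Filters and Observability

### A. The MAR Filter and the Optimal Error

For a deterministic pattern $r_1,\dots,r_t$, consider the conditional law of $X_t$ given $\{U_{j,k}:j\le t,\ r_{j,k}=1\}$. The *MAR filter* $\nu_t$ is this law evaluated at the realized pattern and reports. It does not involve $p_t$, and it is the posterior that the MIPF is designed to approximate. We compare

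$$\hat e_t=\mathbb E\int\rho(x,X_t)^2\,\nu_t(dx),\qquad e_t^*=\inf_{m_t}\mathbb E\,\rho(X_t,m_t)^2. \tag{4}$$

Both expectations are taken under the true mechanism. The infimum runs over all $\mathcal Y_t$-measurable estimates, so it includes those that exploit the mechanism.

The quantity $\hat e_t$ is the error of one random draw from $\nu_t$, and hence $e_t^*\le\hat e_t$. By the triangle inequality, a point estimate minimizing $z\mapsto\int\rho(x,z)^2\nu_t(dx)$ has error at most $4\hat e_t$.

### B. Observability With Missing Data

Call $I\subseteq\{1,\dots,\ell\}\times\{1,\dots,K\}$ *observing* if there is a constant $C_I$ such that, for all $s\ge0$ and $x,x'\in\mathcal D$,

$$\operatorname{dist}(x,x')\le C_I\max_{(j,k)\in I}\big|h_k(F_{s,j}(x))-h_k(F_{s,j}(x'))\big|. \tag{5}$$

We use two conditions, of which the second implies the first.

**(O1)** For some $\ell$, the full block $\{1,\dots,\ell\}\times\{1,\dots,K\}$ is observing.

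**(O2)** For every $\gamma>0$ there is an $\ell$ such that every subset of this block with at least $\gamma\ell$ elements is observing.

Condition (O2) holds if all $F_t$ and $h_k$ are uniformly bi-Lipschitz. It also holds for many scalar sensors.

*Proposition 1:* Let $F_t=F$ map $\mathcal D$ into itself and be bi-Lipschitz there. Suppose that, for some $N$, the map

$$x\mapsto\big(h_k(x),h_k(F^mx),\dots,h_k(F^{(N-1)m}x)\big) \tag{6}$$

is bi-Lipschitz on $\mathcal D$ for every $k$ and every $m\ge1$. Then (O2) holds.

*Proof:* A set with at least $\gamma\ell$ elements contains at least $\gamma\ell/K$ times belonging to one sensor. By Szemerédi's theorem [16], for large $\ell$ these times include an $N$-term progression $j,j+m,\dots,j+(N-1)m$. Applying (6) at $F^jx$ and $F^jx'$ gives (5). ∎

For a linear system with invertible matrix $A$ and sensors $h_k(x)=C_kx$, the hypothesis says that every pair $(A^m,C_k)$ is observable.

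For a smooth diffeomorphism of $\mathbb T^d$, suppose that every $F^m$ has finitely many fixed points and that $DF^m$ has distinct eigenvalues at each of them. Takens' theorem [17], in the form given in [18], then makes (6) with $N=2d+1$ an embedding for generic scalar $h_k\in C^2$. Intersecting over $m$ shows that (O2) holds for generic scalar sensors. Delay embeddings with randomly erased coordinates are also considered in [19].

*Lemma 1:* Assume (A1) and (A2).

(i) If $I$ is observing, there is a measurable function $\chi_s$ of $(U_{s+j,k})_{(j,k)\in I}$ such that

$$\operatorname{dist}(\chi_s,X_s)\le C\varepsilon Z_s,\qquad Z_s=1+\max_{1\le j\le\ell}\big(|W_{s+j}|+|V_{s+j}|\big).$$

(ii) We have $\inf_{x,z}\mathbb E\,\rho(x+\varepsilon W_1,z)^2\ge c\varepsilon^2$, and $e_t^*\ge c\varepsilon^2$ for $t\ge1$.

*Proof:* (i) The residual $\max_{(j,k)\in I}|U_{s+j,k}-h_k(F_{s,j}(x))|$ is continuous in $x$ and is at most $C\varepsilon Z_s$ at $x=X_s$. Let $\chi_s$ be the first point of a fixed dense sequence in $\mathcal D$ whose residual is within $\varepsilon$ of the infimum over $\mathcal D$. Now apply (5).

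(ii) Fix a cube containing $W_1$ with probability at least $3/4$. The set $\{w:\operatorname{dist}(x+\varepsilon w,z)\le r\varepsilon\}$ consists of balls of radius $r$ whose centers are at least $2\pi$ apart. It meets the cube in volume $O(r^d)$, uniformly in $x,z,\varepsilon$. Since $W_1$ has a density, the set has probability at most $1/2$ for a small fixed $r\le1$. This proves the first bound.

Given the past, $X_t$ and $U_t$, the event $R_t=0$ has probability at least $\alpha$. On this event any estimate agrees with a $\mathcal Y_{t-1}$-measurable point, so the second bound follows from the first. ∎

## IV. The Cost of Ignoring the Mechanism

### A. A MAR Surrogate

Fix any sequence of $\mathcal Y_t$-measurable estimates $m_t$. Put $e_t=\mathbb E\,\rho(X_t,m_t)^2$ and $z_t=F_t(m_{t-1})$. Let $\mathbb P$ be the true law. Let $\tilde{\mathbb P}$ be the law under which (1) is unchanged but $R_t$ is drawn from

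$$p_t(\cdot\mid R_{t-1},z_t,h(z_t)).$$

The two laws are equivalent on every finite horizon because $p_t\ge\alpha$. Let $H_t$ be the relative entropy of $\mathbb P$ with respect to $\tilde{\mathbb P}$ on $\mathcal Y_t$.

*Lemma 2:* Assume (A1) and (A2). Under $\tilde{\mathbb P}$, the conditional law of $X_t$ given $\mathcal Y_t$ is $\nu_t$. Moreover,

$$H_T\le C\sum_{t=0}^{T-1}(e_t+\varepsilon^2). \tag{7}$$

*Proof:* Under $\tilde{\mathbb P}$, the probability of a pattern given all states and sensor values depends only on that pattern and the values it reports. This factor cancels in Bayes' formula, which proves the first claim.

The entropy $H_T$ is at most the relative entropy of the full histories up to time $T$. By the chain rule, the latter equals

$$\sum_{t=1}^T\mathbb E\,\mathrm{KL}\big(p_t(\cdot\mid R_{t-1},X_t,U_t)\,\big\|\,p_t(\cdot\mid R_{t-1},z_t,h(z_t))\big).$$

We use $\mathrm{KL}(p\|p')\le\sum_r(p(r)-p'(r))^2/p'(r)$. By (A2), the $t$th term is at most

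$$2^K\alpha^{-1}\,\mathbb E\min\big(1,\,L\operatorname{dist}(X_t,z_t)+L|U_t-h(z_t)|\big)^2.$$

By (1), the minimum is at most $C\rho(X_{t-1},m_{t-1})+C\varepsilon(|W_t|+|V_t|)$. This gives (7). ∎

### B. Comparison With the Optimal Estimator

*Theorem 1:* Assume (A1), (A2) and (O1). There is a constant $C$ such that, for every $T\ge1$, every $\varepsilon\in(0,1]$ and every initial law,

$$\sum_{t=1}^T e_t^*\ \le\ \sum_{t=1}^T\hat e_t\ \le\ C\sum_{t=0}^T e_t^*. \tag{8}$$

*Proof:* Only the second inequality remains to be shown. Take arbitrary estimates $m_0,\dots,m_T$ and continue them by $m_t=F_t(m_{t-1})$ for $t>T$. With $\ell$ as in (O1), we have $e_t\le C(e_T+\varepsilon^2)$ for $T<t\le T+\ell$. Lemmas 1(ii) and 2 give

$$H_{T+\ell}\le C\sum_{t=0}^Te_t.$$

Let $\Delta_t$ be the relative entropy between the conditional laws, given $\mathcal Y_t$, of the next $\ell$ patterns and reports under $\mathbb P$ and under $\tilde{\mathbb P}$. The chain rule gives $\mathbb E\Delta_t=H_{t+\ell}-H_t$. Since $H_t$ is nondecreasing,

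$$\sum_{t=1}^T\mathbb E\Delta_t\le\ell H_{T+\ell}\le C\sum_{t=0}^Te_t. \tag{9}$$

Let $\chi_t$ be the reconstruction of Lemma 1(i) from the full block $U_{t+1},\dots,U_{t+\ell}$. Under both laws $Z_t$ is independent of $\mathcal Y_t$, so the conditional mean of $\rho(\chi_t,X_t)^2$ is at most $C\varepsilon^2$. Define

$$f=\rho(\chi_t,m_t)^2\,\mathbf 1\{\text{all sensors report at times }t+1,\dots,t+\ell\}.$$

This variable is $\mathcal Y_{t+\ell}$-measurable, lies in $[0,1]$, and satisfies $\mathbb Ef\le2e_t+C\varepsilon^2$.

The variational inequality for relative entropy, together with $e^{-f}\le1-f/2$, gives

$$-\mathbb E[f\mid\mathcal Y_t]-\Delta_t\le\log\tilde{\mathbb E}[e^{-f}\mid\mathcal Y_t]\le-\tfrac12\tilde{\mathbb E}[f\mid\mathcal Y_t]. \tag{10}$$

Under $\tilde{\mathbb P}$, given the history up to time $t$ and all future noise, the block is complete with probability at least $\alpha^\ell$. By Lemma 2 and (10),

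$$\begin{aligned}\int\rho(x,m_t)^2\nu_t(dx)&\le2\,\tilde{\mathbb E}[\rho(\chi_t,m_t)^2\mid\mathcal Y_t]+C\varepsilon^2\\&\le2\alpha^{-\ell}\,\tilde{\mathbb E}[f\mid\mathcal Y_t]+C\varepsilon^2\\&\le4\alpha^{-\ell}\big(\mathbb E[f\mid\mathcal Y_t]+\Delta_t\big)+C\varepsilon^2.\end{aligned}$$

These inequalities also hold $\mathbb P$-almost surely, because the laws are equivalent. Taking expectations under $\mathbb P$ and using the triangle inequality, we obtain

$$\hat e_t\le C(e_t+\varepsilon^2+\mathbb E\Delta_t).$$

Sum over $t$, apply (9) and Lemma 1(ii), and take the infimum over $m_0,\dots,m_T$. ∎

Theorem 1 does not require the optimal error to be of order $\varepsilon^2$. It remains valid when long gaps make that error much larger.

Observability cannot be omitted. On the circle, take $F_t(x)=x$, constant $h$, uniform $X_0$ and standard Gaussian noise. Let two sensors report independently with probabilities $\frac12+\frac14\cos X_t$ and $\frac12+\frac14\sin X_t$. Then $\nu_t$ stays uniform, whereas the report frequencies over the last $\lceil1/\varepsilon\rceil$ steps locate $X_t$ with mean square error $O(\varepsilon)$.

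## V. Error Analysis

We now determine the size of the sums in (8). In this section we assume (A1), (A2) and the following smoothness condition.

**(A3)** The maps $F_t$ are smooth, and $\sup_{t,x}\|D^kF_t(x)\|<\infty$ for every $k\ge1$.

### A. Gap Formulation

Define the error growth across a gap and the weight of that gap by

$$J_{t,n}(x)=\|DF_{t,n}(x)\|,\qquad g_{t,n}(x)=\prod_{j=1}^nq_{t+j}(F_{t,j}(x)).$$

The error will be expressed through

$$a_{t,n}=\mathbb E\big[g_{t,n}(X_t)\min(1,\varepsilon J_{t,n}(X_t))^2\big],\qquad\Phi_T(\lambda)=\sum_{t=1}^T\sum_{n=0}^{T-t}\lambda^na_{t,n}. \tag{11}$$

Note that $a_{t,0}=\varepsilon^2$. No filter appears in (11), and the sensors enter only through $q_t$.

The relevant gaps can have length of order $\log(1/\varepsilon)$. Over such times a first-order expansion is not uniformly accurate, because second-order terms may be amplified more strongly than first-order ones. We replace it by a polynomial approximation whose degree does not grow with the length of the gap.

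Fix a starting time $s$, a starting point $x$ and a length $n$. For $w=(w_1,\dots,w_n)\in\mathbb R^{dn}$, let

$$\xi_0=x,\qquad\xi_j(w)=F_{s+j}(\xi_{j-1}(w))+\varepsilon w_j,\qquad u_j(w)=\xi_j(w)-\xi_j(0).$$

On the torus, these are computed in $\mathbb R^d$ using lifts of the maps. Write $W=(W_{s+1},\dots,W_{s+n})$ and $Q=[-n,n]^{dn}$. Let $\|\cdot\|_Q$ be the supremum norm on $Q$, and let $\partial_e$ denote differentiation in one coordinate of $w$. With $\beta=L+1$, the widths

$$S_j=\max_{1\le i\le j}\|u_i\|_Q$$

satisfy $S_1=\varepsilon n\sqrt d$ and $S_{j+1}\le\beta S_j$. All constants below are uniform in $s$, $x$ and $\varepsilon$.

### B. Polynomial Approximation

*Lemma 3:* For every $\delta>0$ there are $D$ and $n_0$ with the following property. If $n\ge n_0$, $1\le j\le m\le n$ and $S_m\le e^{-\delta n}$, then some polynomial map $P_j(w_1,\dots,w_j)$ of degree at most $D$ satisfies

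$$\|u_j-P_j\|_Q\le e^{-n}S_m,\qquad\max_e\|\partial_e(u_j-P_j)\|_Q\le e^{-n}S_m. \tag{12}$$

*Proof:* *Step 1: derivative bounds.* Run the recursion for $i$ steps from any time. Let the initial point and each additive input move along a straight line with speed at most $\sigma$. We claim that the resulting point $y_i$ has derivatives

$$|y_i^{(k)}|\le c_k(\sigma\beta^i)^k,\qquad k\ge1, \tag{13}$$

where $c_k$ is independent of $i$ and $\sigma$.

For $k=1$ this follows from $|y_i'|\le L|y_{i-1}'|+\sigma$, with $c_1=1$. For $k\ge2$, the chain rule and the bounds of lower order give

$$|y_i^{(k)}|\le L|y_{i-1}^{(k)}|+c_k(\sigma\beta^{i-1})^k$$

for some constant $c_k$. Since $y_0^{(k)}=0$ and $L+1\le\beta^k$, induction on $i$ proves (13).

*Step 2: approximation in blocks.* Put $S=S_m$ and $b=\lceil\delta n/(2\log\beta)\rceil$, so that $\beta^b\le\beta e^{\delta n/2}$. For $i$ a multiple of $b$ and $i<j\le\min(i+b,m)$, the recursion defines a smooth map $\Gamma_{i,j}$ with

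$$u_j=\Gamma_{i,j}(u_i,\varepsilon w_{i+1},\dots,\varepsilon w_j).$$

Set $P_0=0$. Define $P_j$ by replacing $u_i$ with $P_i$ and $\Gamma_{i,j}$ with its Taylor polynomial of degree $r$ at the origin. The number of blocks is at most $\lceil2\log\beta/\delta\rceil$, so all degrees are at most $D=r^{\lceil2\log\beta/\delta\rceil}$.

If $\|u_i-P_i\|_Q\le S$, every argument of the Taylor polynomial has norm at most $2S$ on $Q$. Taylor's theorem and (13) then give

$$\|u_j-P_j\|_Q\le\beta^{j-i}\|u_i-P_i\|_Q+E,$$

where

$$E=c_{r+1}(2S\beta^b)^{r+1}\le c_{r+1}(2\beta)^{r+1}e^{-(r-1)\delta n/2}S.$$

Let $A=4\log\beta+4$ and choose $r$ with $(r-1)\delta/2>A+\log\beta$. For large $n$ we have $n\beta^nE\le e^{-An}S$. Induction over the blocks therefore yields

$$\|u_j-P_j\|_Q\le j\beta^jE\le e^{-An}S,\qquad j\le m.$$

*Step 3: first derivatives.* By (13) and $\varepsilon^2\le S$, we have $\|\partial_e^2u_j\|_Q\le c_2\beta^{2n}S$. Markov's inequality for polynomials of degree at most $D$ gives

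$$\|\partial_eP\|_Q\le D^2\|P\|_Q, \tag{14}$$

and hence $\|\partial_e^2P_j\|_Q\le2D^4S$.

On an interval of length at least $2\tau$, any twice differentiable $f$ satisfies $\|f'\|\le2\|f\|/\tau+\tau\|f''\|/2$. Apply this to $u_j-P_j$ along coordinate lines, with $\tau=e^{-An/2}$. The result is $\|\partial_e(u_j-P_j)\|_Q\le Ce^{-2n}S$, which proves (12) for large $n$. ∎

*Lemma 4:* For every $D$ there are $\omega$ and $n_0$ such that, for $n\ge n_0$, every polynomial map $P$ of degree at most $D$ on $\mathbb R^{dn}$ satisfies

$$\mathbb P\big(W\in Q,\ |P(W)|\ge n^{-\omega}\|P\|_Q\big)\ge n^{-\omega}.$$

*Proof:* Since $W_1$ has a density and all moments, the polynomials of degree at most $D$ on $\mathbb R^d$ have a basis that is orthonormal for its law and contains the constant $1$. Each monomial of $P$ involves at most $D$ of the vectors $w_i$. Thus $P$ is a combination of at most $Cn^D$ orthonormal products, each with at most $D$ nonconstant factors.

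Put $\sigma^2=\mathbb E|P(W)|^2$. The case $\sigma=0$ is immediate, so let $\sigma>0$. The Cauchy–Schwarz inequality gives

$$|P(w)|^2\le C\sigma^2n^D(1+|w|_\infty)^{2D^2}.$$

Let $\omega=2D^2+D+1$. For large $n$, this bound implies $\|P\|_Q^2\le\sigma^2n^\omega/4$. By the sub-Gaussian tails, it also implies $\mathbb E[|P(W)|^2;W\notin Q]\le\sigma^2/2$. Consequently,

$$\frac{\sigma^2}2\le\frac{\sigma^2}4+\frac{\sigma^2n^\omega}4\,\mathbb P\big(W\in Q,\ |P(W)|\ge\sigma/2\big).$$

Since $\sigma/2\ge n^{-\omega}\|P\|_Q$, the lemma follows. ∎

### C. Error Accumulated in One Gap

Let $w^{(i)}=(w_1,\dots,w_i,0,\dots,0)$ and $G_{i,j}(w)=\prod_{l=i+1}^jq_{s+l}(\xi_l(w))$. For $1\le i\le j\le n$, define the following functions of $(s,x)$:

$$\begin{aligned}\Theta_n&=\min(1,S_n)^2\,\|G_{0,n}\|_Q,\\B_j&=\inf_z\mathbb E\big[G_{0,j}(W)\,\rho(\xi_j(W),z)^2\big],\\A_{i,j}&=\mathbb E\big[G_{i,j}(W^{(i)})\min\big(1,\|\partial_{w_i}\xi_j(W^{(i)})\|\big)^2\big].\end{aligned}$$

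The first will bound the error of a forecast from above. The second will bound the error of every estimator from below. The third is linearized. Because $\partial_{w_i}\xi_j(w^{(i)})=\varepsilon DF_{s+i,j-i}(\xi_i(w))$, it satisfies

$$\mathbb E\,A_{i,j}(s,X_s)=a_{s+i,j-i}. \tag{15}$$

*Lemma 5:* For every $\delta>0$ there is a constant $C$ such that, for all $n\ge1$,

$$A_{1,n}\le Ce^{\delta n}\,\Theta_n, \tag{16}$$

$$\Theta_n\le Ce^{\delta n}\sum_{j=1}^nB_j, \tag{17}$$

$$\Theta_n\le Ce^{\delta n}\sum_{1\le i\le j\le n}\bar q^{\,n-j+i}A_{i,j}. \tag{18}$$

*Proof:* It suffices to obtain the factor $e^{3\delta n}$. Put $\eta=e^{-\delta n}$. We have $A_{1,1}=\varepsilon^2$ and $\Theta_n\ge\alpha^n\varepsilon^2$, and Lemma 1(ii) gives $B_1\ge c\varepsilon^2$. For bounded $n$, both $A_{1,n}$ and $\Theta_n$ are at most $C\varepsilon^2$. We may therefore take $n$ large.

*Proof of (16).* The event $W^{(1)}\notin Q$ contributes at most $Ce^{-cn^2}\varepsilon^2\beta^{2n}\le C\Theta_n$. On $Q$ we have $G_{1,n}\le G_{0,n}/\alpha$. If $S_n>\eta$, use $1\le\min(1,S_n)/\eta$. If $S_n\le\eta$, then (12) and (14) give $\|\partial_{w_1}\xi_n\|\le CS_n$ on $Q$. In both cases (16) follows.

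*Preparation for (17) and (18).* If $S_1>\eta$, then $\Theta_n\le\bar q^{\,n}\le dn^2e^{2\delta n}\bar q^{\,n}\varepsilon^2$. The terms $B_1$ and $A_{1,1}$ then suffice.

Otherwise, let $m\le n$ be the largest index with $S_m\le\eta$, and put $S=S_m$. Either $m=n$ or $\beta S>\eta$. In both cases $\min(1,S_n)\le\beta S/\eta$. Choose $j\le m$ with $\|u_j\|_Q=S$.

The functions $\log q_t$ are uniformly Lipschitz, and $n\eta\to0$. Hence

$$\tfrac12\le G_{i,j}(w)/G_{i,j}(0)\le2,\qquad w\in Q,\quad0\le i\le j. \tag{19}$$

It follows that

$$\Theta_n\le Ce^{2\delta n}S^2\,G_{0,j}(0)\,\bar q^{\,n-j}. \tag{20}$$

Take $P_j$ from Lemma 3. Since $u_j(0)=0$, we have $\|P_j-P_j(0)\|_Q\ge S/2$.

*Proof of (17).* For each $w'\in Q$, we have $\|P_j-P_j(w')\|_Q\ge S/4$. By Lemma 4 and (12), with probability at least $n^{-\omega}$,

$$W\in Q\quad\text{and}\quad|\xi_j(W)-\xi_j(w')|\ge n^{-\omega}S/8.$$

This distance is at most $2\eta\le1$, so it coincides with $\rho$.

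Fix $z$. Either every point of $\xi_j(Q)$ has $\rho$-distance at least $n^{-\omega}S/16$ from $z$, or some $\xi_j(w')$ is closer and the last display applies to that $w'$. In both cases,

$$\mathbb P\big(W\in Q,\ \rho(\xi_j(W),z)\ge n^{-\omega}S/16\big)\ge n^{-\omega}.$$

By (19), $B_j\ge cn^{-3\omega}S^2G_{0,j}(0)$. Together with (20), this proves (17).

*Proof of (18).* Choose $w\in Q$ with $|P_j(w)-P_j(0)|\ge S/2$. The polygonal path through $0,w^{(1)},\dots,w^{(j)}$ has $\ell^1$-length at most $dn^2$. Hence, for some $i\le j$ and some coordinate $e$ of $w_i$, the polynomial $v\mapsto(\partial_eP_j)(v^{(i)})$ has supremum at least $S/(2dn^2)$ on $Q$.

By Lemma 4 and (12), with probability at least $n^{-\omega}$,

$$W\in Q\quad\text{and}\quad|\partial_e\xi_j(W^{(i)})|\ge n^{-\omega-2}S/(4d).$$

By (19), $A_{i,j}\ge cn^{-3\omega-4}S^2G_{i,j}(0)$. Since $G_{0,j}(0)\le\bar q^{\,i}G_{i,j}(0)$, inequality (20) proves (18). ∎

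### D. The Error Formula

*Theorem 2:* Assume (A1)–(A3) and (O2). For every $\delta>0$ there are constants $c$ and $C$ such that, for every $T\ge1$, every $\varepsilon\in(0,1]$ and every initial law,

$$c\,\Phi_T(e^{-\delta})\ \le\ \sum_{t=1}^Te_t^*\ \le\ \sum_{t=1}^T\hat e_t\ \le\ C\big(1+\Phi_T(e^{\delta})\big). \tag{21}$$

The same statement holds with $\varepsilon^\delta\Phi_T(1)$ in place of $\Phi_T(e^{-\delta})$ and $\varepsilon^{-\delta}\Phi_T(1)$ in place of $\Phi_T(e^{\delta})$.

*Proof:* It suffices to prove (21) with $4\delta$ in place of $\delta$, for $\delta$ so small that $e^{3\delta}\bar q<1$. If $\varepsilon$ is bounded away from zero, the claim follows from $c\le e_t^*\le\hat e_t\le1$, $a_{t,0}=\varepsilon^2$ and $a_{t,n}\le\bar q^{\,n}$. So we may take $\varepsilon$ small.

Given the whole state path, $R_t$ is a Markov chain. Its probability of moving from $0$ to $0$ at time $t$ differs from $q_t(X_t)$ by at most $C\varepsilon$. For small $\varepsilon$, this probability lies between $e^{-\delta}q_t(X_t)$ and $e^{\delta}q_t(X_t)$.

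*Lower bound.* On the event $R_{s+1}=\dots=R_{s+j}=0$, any estimate of $X_{s+j}$ agrees with a $\mathcal Y_s$-measurable point. Given the history up to time $s$ and the future process noise, this event has probability at least $\alpha e^{-\delta j}G_{0,j}(W)$, with starting point $x=X_s$. Therefore

$$e_{s+j}^*\ge\alpha e^{-\delta j}\,\mathbb E\,B_j(s,X_s).$$

Apply (15)–(17) with $s=t-1$ and $n=k+1$. This gives

$$a_{t,k}\le Ce^{3\delta k}\sum_{j=0}^ke_{t+j}^*.$$

Multiply by $e^{-4\delta k}$ and sum over $t+k\le T$. Since $\sum_k(k+1)e^{-\delta k}<\infty$, we obtain $\Phi_T(e^{-4\delta})\le C\sum_{t=1}^Te_t^*$.

*Upper bound.* Choose $\gamma>0$ so small that

$$\alpha^{-2\gamma n}\sum_{k\le\gamma n}\binom nk\le e^{\delta n}\qquad\text{for all }n,$$

and take the corresponding $\ell$ from (O2). Going back from time $t$, divide the past into $\lfloor t/\ell\rfloor$ windows of length $\ell$. Call a window *good* if it contains at least $\gamma\ell$ reports.

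If the most recent good window is $(s,s+\ell]$, put $n=t-s$ and estimate $X_t$ by $F_{s,n}(\chi_s)$. Here $\chi_s$ is given by Lemma 1(i) for the reports in that window. If there is no good window, use an arbitrary point.

Fix a multiple $n\le t$ of $\ell$, and put $s=t-n$ and $x=X_s$. Let $N_n$ be the event that no window in $(s+\ell,t]$ is good. On $N_n$, at most $\gamma n$ times in this interval carry a report.

Prescribe the set of these times, and let $k$ be its size. All but at most $2k+\ell+1$ of the $n$ transitions in $(s,t]$ must then go from $0$ to $0$. Summing over the possible sets and using $q_t\ge\alpha$, we find

$$\mathbb P(N_n\mid X_0,X_1,\dots)\le Ce^{2\delta n}G_{0,n}(W). \tag{22}$$

In particular, the probability of having no good window is at most $C(e^{2\delta}\bar q)^t$.

When the window $(s,s+\ell]$ is used, the true state is $\xi_n(W)$ and the estimate is $\xi_n(w')$, where $w'=(w_1',0,\dots,0)$ and $|w_1'|\le C'Z_s$. There are two cases.

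- If $W\in Q$ and $C'Z_s\le n$, the $\rho$-error is at most $2\min(1,S_n)$. By (22), this case contributes at most $Ce^{2\delta n}\,\mathbb E\,\Theta_n(s,X_s)$.
- The complementary event has probability at most $Cne^{-cn^2}$. On it, the error is at most $\varepsilon\beta^n(C'Z_s+\max_{1\le j\le n}|W_{s+j}|)$. By the Cauchy–Schwarz inequality, these contributions sum over $n$ to at most $C\varepsilon^2$.

Using (18) and (15), we arrive at

$$e_t^*\le C\varepsilon^2+C(e^{2\delta}\bar q)^t+C\sum_{n\le t}e^{3\delta n}\sum_{1\le i\le j\le n}\bar q^{\,n-j+i}\,a_{t-n+i,\,j-i}.$$

Sum over $t\le T$, and write $k=j-i$ and $i'=n-j$. Only terms $a_{t',k}$ with $t'\ge1$ and $t'+k\le T$ occur. Each has total coefficient at most

$$Ce^{3\delta k}\sum_{i\ge1,\ i'\ge0}(e^{3\delta}\bar q)^{i+i'}\le Ce^{3\delta k}.$$

Since $a_{t,0}=\varepsilon^2$, we get $\sum_{t=1}^Te_t^*\le C(1+\Phi_T(e^{3\delta}))$. Theorem 1 and $e_0^*\le1$ complete the proof of (21).

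*Second form.* Let $e^{2\delta}\bar q\le1$ and $N=\lceil4\log(1/\varepsilon)/\log(1/\bar q)\rceil$. The terms of $\Phi_T(e^\delta)$ with $n>N$ total at most $CT\varepsilon^2\le C\Phi_T(e^{-\delta})$. Hence

$$\Phi_T(e^{-\delta})\le\Phi_T(1)\le\Phi_T(e^{\delta})\le Ce^{2\delta N}\Phi_T(e^{-\delta}).$$

The factor $e^{2\delta N}$ is at most a constant times $\varepsilon^{-8\delta/\log(1/\bar q)}$. As $\delta$ is arbitrarily small, the second form follows. ∎

The additive constant in (21) pays for the initial acquisition of the state. Condition (O2) cannot simply be replaced by (O1): even for observable linear systems, aliasing can change the critical rate [7], [8].

## VI. Performance Analysis

### A. Volume-Preserving Systems

Let $F_t=F$ be a smooth volume-preserving diffeomorphism of $\mathbb T^d$, and let $X_0$ be uniform. Suppose that the sensors and the mechanism depend neither on $t$ nor on $\varepsilon$. Every $X_t$ is then uniform, and we drop the index $t$ from $q_t$, $g_{t,n}$, $J_{t,n}$ and $a_{t,n}$. With $dx$ denoting normalized volume, define

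$$\Lambda(\theta)=\limsup_{n\to\infty}\frac1n\log\int\prod_{j=1}^nq(F^jx)\,\|DF^n(x)\|^\theta\,dx,\qquad\theta\ge0, \tag{23}$$

and

$$\kappa=\sup\{\theta\ge0:\Lambda(\theta)<0\}.$$

We have $1\le J_n\le L^n$. Thus $\Lambda$ is nondecreasing and continuous, and it is convex by Hölder's inequality. Since $\Lambda(0)\le\log\bar q<0$, we have $0<\kappa\le\infty$, and $\Lambda(\theta)>0$ for $\theta>\kappa$.

Let $\mathcal E(\varepsilon)$ denote either $\limsup_TT^{-1}\sum_{t=1}^Te_t^*$ or $\limsup_TT^{-1}\sum_{t=1}^T\hat e_t$.

*Theorem 3:* In this setting, assume (A1), (A2) and (O2). Then

$$\liminf_{\varepsilon\to0}\frac{\log\mathcal E(\varepsilon)}{\log\varepsilon}=\min(2,\kappa). \tag{24}$$

If $\kappa>2$, then $c\varepsilon^2\le\mathcal E(\varepsilon)\le C\varepsilon^2$. If $\kappa\le2$ and (23) is a limit for all $\theta$ slightly larger than $\kappa$, then $\mathcal E(\varepsilon)=\varepsilon^{\kappa+o(1)}$.

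*Proof:* Dividing (21) by $T$ and letting $T\to\infty$ gives, for every $\delta>0$,

$$c\sum_{n\ge0}e^{-\delta n}a_n\le\mathcal E(\varepsilon)\le C\sum_{n\ge0}e^{\delta n}a_n. \tag{25}$$

For $0<\theta\le2$, we have $a_n\le\varepsilon^\theta\int g_nJ_n^\theta\,dx$. If also $\theta<\kappa$, choosing $\delta<-\Lambda(\theta)$ gives $\mathcal E(\varepsilon)\le C\varepsilon^\theta$. Together with Lemma 1(ii), this proves the claim for $\kappa>2$. It also places the left side of (24) between $\min(2,\kappa)$ and $2$.

Suppose that the left side of (24) exceeds some $\theta>0$. Then $\mathcal E(\varepsilon)\le C\varepsilon^\theta$ on $(0,1]$. Taking $\varepsilon=1/u$ in (25), we obtain

$$\int g_n\mathbf 1\{J_n\ge u\}\,dx\le Ce^{\delta n}u^{-\theta},\qquad u\ge1.$$

Integration against $\theta u^{\theta-1}du$ over $[1,L^n]$ gives $\int g_nJ_n^\theta\,dx\le1+Cne^{\delta n}$. Since $\delta$ is arbitrary, $\Lambda(\theta)\le0$, and so $\theta\le\kappa$. This proves (24).

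For the last claim, choose $\theta>\kappa$ close to $\kappa$ at which $\Lambda$ is differentiable. Put $\mu=\Lambda'(\theta)>0$ and fix $0<\zeta<\mu$. Consider the probability measure proportional to $g_nJ_n^\theta\,dx$. Markov's inequality, applied to small positive and negative powers of $J_n$, shows that under this measure

$$|n^{-1}\log J_n-\mu|\le\zeta$$

with probability tending to one. Hence, with $\delta=\Lambda(\theta)/2$ and for all large $n$,

$$\int g_n\mathbf 1\{J_n\ge e^{(\mu-\zeta)n}\}\,dx\ge e^{\delta n}e^{-\theta(\mu+\zeta)n}.$$

Keep only the term $n=\lceil\log(1/\varepsilon)/(\mu-\zeta)\rceil$ in the lower bound of (25). For small $\varepsilon$ this gives

$$\mathcal E(\varepsilon)\ge c\,\varepsilon^{\theta(\mu+\zeta)/(\mu-\zeta)}.$$

Letting $\zeta\to0$ and $\theta\downarrow\kappa$ completes the proof. ∎

### B. Constant Missing Rate

If $q$ is constant, then $\Lambda(\theta)=\log q+\mathcal L(\theta)$, where

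$$\mathcal L(\theta)=\limsup_{n\to\infty}\frac1n\log\int\|DF^n\|^\theta\,dx$$

is the generalized Lyapunov exponent [20]. Theorem 3 identifies the critical rate as

$$q_c=e^{-\mathcal L(2)}.$$

Below $q_c$, the error has order $\varepsilon^2$. Above $q_c$, the exponent in (24) is the root $\kappa<2$ of $\mathcal L(\kappa)=\log(1/q)$. Neither $q_c$ nor $\kappa$ depends on the noise laws or on the choice of sensors satisfying (O2). For a linear automorphism, $q_c$ is the inverse square of the spectral radius, which agrees with the value known for linear systems without eigenvalue cycles [8].

Kozlovski [21] proved that the topological entropy $h_{\rm top}$ of a smooth map of a compact manifold is the exponential growth rate of $\int\|(DF^n)^\wedge\|\,dx$, where $\wedge$ denotes the action on the exterior algebra. For an area-preserving map of $\mathbb T^2$, this norm equals $J_n$. Thus, in dimension two, the exponent exceeds one exactly when $q<e^{-h_{\rm top}}$.

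### C. A Solved Nonlinear Model

Consider a tracer in the cellular flow on $\mathbb T^2$,

$$\dot x=v(x)=(\sin x_1\cos x_2,\ -\cos x_1\sin x_2).$$

Let $\Psi_t$ be the flow, and let $F=\Psi_\tau$ for a sampling interval $\tau>0$. One sensor measures $(\cos x_1,\sin x_1,\cos x_2,\sin x_2)$, so (O2) holds. Its report is lost with probability $q(X_t)$, where $q:\mathbb T^2\to(0,1)$ is any Lipschitz function. Let $q_0$ be the largest value of $q$ at the four saddle points $\{0,\pi\}^2$.

*Corollary 1:* For this model, with uniform $X_0$ and noise as in (A1),

$$\mathcal E(\varepsilon)=\varepsilon^{\min\{2,\ 1+\tau^{-1}\log(1/q_0)\}+o(1)}. \tag{26}$$

*Proof:* *Derivative bounds.* The symmetric part of $Dv$ has norm at most one, so $J_n\le e^{\tau n}$. The function $\psi=\sin x_1\sin x_2$ is conserved, and

$$2|\psi|(1-|\psi|)\le|v|^2=|\nabla\psi|^2\le1-\psi^2.$$

Along an orbit with $0<|\psi|<1$, the squared speed therefore varies by a factor of at most $1/|\psi|$.

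Put $b=\nabla\psi/|\nabla\psi|^2$. We have $D\Psi_t\,v=v\circ\Psi_t$, and conservation of $\psi$ gives $D\Psi_t\,b=b\circ\Psi_t+k_t\,v\circ\Psi_t$ for a scalar $k_t$ with $k_0=0$. Differentiating in $t$ yields $\dot k_tv=(Dv)b-(Db)v$ along the orbit, so $|\dot k_t|\le C/|v|^2$. In the orthonormal frame $(v/|v|,\,|v|b)$, these relations give

$$J_n\le Cn/|\psi|,\qquad n\ge1.$$

The function $|\psi|^{-\sigma}$ is integrable for $0<\sigma<1$. Combining the two bounds on $J_n$, we get

$$\int J_n^\theta\,dx\le Cn\,e^{\tau(\theta-\sigma)n},\qquad\theta\ge1. \tag{27}$$

*Upper bound on $\Lambda$.* Fix $\zeta>0$ and a small neighborhood of the saddles on which $q\le q_0e^\zeta$. Orbits with small $|\psi|$ follow the separatrices. Their passages outside the neighborhood take bounded time, while their passages through it become arbitrarily long as $\psi\to0$. Hence, for some $\psi_0>0$, we have $g_n\le C(q_0e^{2\zeta})^n$ on $\{|\psi|\le\psi_0\}$.

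On the complement, $J_n\le Cn$ and $g_n\le\bar q^{\,n}$. Using (27) and letting $\zeta\to0$ and $\sigma\to1$, we obtain

$$\Lambda(\theta)\le\max\{\log\bar q,\ \log q_0+\tau(\theta-1)\},\qquad\theta\ge1.$$

*Lower bound on $\Lambda$.* After a translation and possibly an exchange of coordinates, we may assume that $q(0,0)=q_0$. For small $r$, orbits starting in $[0,re^{-\tau n}]\times[0,r]$ remain in $[0,r]^2$ until time $\tau n$. There, $\dot x_1\ge(1-r^2)x_1$, and the line $x_1=0$ is invariant. Each horizontal segment of the rectangle is thus stretched by a factor of at least $e^{(1-r^2)\tau n}$. Jensen's inequality gives, for $\theta\ge1$,

$$\int g_nJ_n^\theta\,dx\ge cr^2(q_0-Cr)^n\,e^{-\tau n}\,e^{\theta(1-r^2)\tau n}.$$

Letting $r\to0$ shows that the lower limit of the sequence in (23) is at least $\log q_0+\tau(\theta-1)$.

The two bounds give $\kappa=1+\tau^{-1}\log(1/q_0)$ and show that (23) is a limit for $\theta>\kappa$. Theorem 3 now gives (26). ∎

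For constant $q$, the critical rate in this model is $e^{-\tau}$. Almost every orbit has Lyapunov exponent zero, which would suggest a critical rate of $1$. The largest exponent is $\tau$, attained at the saddles, which would suggest $e^{-2\tau}$. Both predictions are wrong for the long-run mean square error.

The model also shows that the overall percentage of missing data does not determine performance. This percentage can be arbitrarily small while $q_0$ is close to one, and then the exponent in (26) is close to $1$. It can also be close to $100\%$ while $q_0<e^{-\tau}$, and then the error has order $\varepsilon^2$. In either case the MAR filter attains the optimal order without knowing $q$.

## VII. Conclusion

For Lipschitz systems that are observable from complete data, a Lipschitz mechanism with pattern probabilities bounded away from zero can be ignored at the cost of a constant factor in cumulative capped squared error. For smooth dynamics satisfying (O2), the error is given by the gap sum (11), up to a factor $\varepsilon^{o(1)}$ and an initial transient. For volume-preserving systems on the torus, this determines the error exponent on both sides of the critical rate.

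The analysis does not cover hard censoring thresholds or finite numbers of particles and imputations. It also excludes non-injective dynamics, such as the growth model simulated in [1].
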